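# The Sample Cost of Learning with Perturbed Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed optimizers give a model for observed solutions of a linear program. Berthet et al. (2020) fit this model by matching means, which needs only calls to a solver. We determine, up to logarithmic factors, how many more observations this approach can require than likelihood methods. The setting is any solution set in $\{0,1\}^d$, with i.i.d. smooth log-concave noise whose score is subexponential (Gaussian, Gumbel or logistic, for instance).

For two models at Hellinger distance $h\ge e^{-d}$, thresholding the difference of their Fenchel-Young losses distinguishes them from $O(d^{3/2}/h^2)$ observations. The exponent $3/2$ is optimal among all tests that make polynomially many solver calls before seeing the data. The same exponent governs the worst ratio between the asymptotic covariance of the Fenchel-Young estimator and the Cramér-Rao bound, over models in which each solution has probability at least $e^{-O(d)}$. For logistic noise, neither lower limit on $h$ or on the probabilities is needed.

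## 1 Introduction

Suppose that we observe routes, matchings or subsets chosen by agents who maximize a noisy linear score. The likelihood of one observation is the measure of a high-dimensional cone, whereas simulating one takes a single call to a solver. Berthet et al. (2020) exploit this asymmetry. Their Fenchel-Young estimator matches the empirical mean of the data to the mean of the model, and their Proposition 4.1 gives its asymptotic covariance.

In a Gibbs model the empirical mean is a sufficient statistic, so nothing is lost. In a perturbed model it is generally not sufficient. We ask how much information can be lost, and whether a better use of simulations could recover it. For 0/1 solution sets, we show that the worst-case loss is $d^{3/2}$ up to logarithms. We also show that no test prepared in advance from polynomially many solver calls has a better exponent.

**Related work.** Moment matching for perturbed models goes back to Papandreou and Yuille (2011), and is an instance of the method of simulated moments (McFadden, 1989). Fenchel-Young losses are due to Blondel et al. (2020). Lin et al. (2026) prove asymptotic normality of such estimators for choice models on the simplex, and note their efficiency in the logit case. We know of no earlier bound on their efficiency that is uniform over 0/1 polytopes.

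Likelihood methods work instead with the set of costs that explains each observation (Tarlow et al., 2012). For Gaussian noise this is mean estimation from coarse data (Fotakis et al., 2021; Kalavasis et al., 2026). Our testing lower bound does not apply to these methods. It does apply to amortized simulation-based inference (Cranmer et al., 2020). Gerber and Polyanskiy (2022) study testing from simulations for unstructured distributions. There, the number of simulations grows polynomially with the alphabet size, which here can be $2^d$.

Our proofs borrow several ideas. Bounds on the gap between the two best solutions originate in the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). The translation of normal cones that we use also appears in Friedlander (2026); we need a version conditional on the winner. Our variance bound uses the $L^2$ method for log-concave measures (Cordero-Erausquin et al., 2004). The hard instances use a Lagrangian rounding argument of the kind known for random knapsacks (Lueker, 1982). They also use the principle that short advice says little about most entries of a random table (see, e.g., Unruh, 2007).

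**Contributions.** Under the noise assumption of Section 2, we prove the following.

- On every 0/1 set, a Fenchel-Young test with two solver calls per observation is within a factor $O(d^{3/2})$ of the optimal sample size, when $h\ge e^{-d}$ (Theorem 3.1).

- On some 0/1 sets, one observation suffices for the likelihood ratio test, yet every test making polynomially many calls before seeing the data needs $d^{3/2}/\mathrm{polylog}\,d$ observations (Theorem 3.2). With one real-valued coordinate, such tests need exponentially many observations or calls (Proposition 3.3).

- The Fenchel-Young covariance is at most $O(d^{3/2})$ times the Cramér-Rao bound when all solutions have probability at least $e^{-O(d)}$. This is attained up to logarithms (Theorem 4.1).

- A loss of order $\sqrt d$ already occurs for shortest paths, in a graph with five paths (Proposition 4.2).

## 2 Perturbed models

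Let $\mathcal Y\subset\{0,1\}^d$ have at least two points, and let $\mathcal C$ be its convex hull. Write
$$F(\theta)=\max_{y\in\mathcal Y}\langle y,\theta\rangle,\qquad y^*(\theta)=\arg\max_{y\in\mathcal Y}\langle y,\theta\rangle ,$$
with a fixed rule for ties. The perturbed model $p_\theta$ is the law of $y^*(\theta+Z)$. We set the temperature to one, since it only rescales $\theta$.

**Assumption on the noise.** The coordinates of $Z$ are i.i.d. with density $e^{-\psi}$, where $\psi:\mathbb R\to\mathbb R$ is smooth and convex, and $\mathbf E\exp(|\psi'(Z_1)|/K)\le2$ for some $K$.

We put $\nu(z)=\sum_i\psi(z_i)$. A log-concave law on the line satisfies a Poincaré inequality (Bobkov, 1999), and this inequality tensorizes. Hence there is $\rho\ge1$, independent of $d$, with $\operatorname{Var}g(Z)\le\rho^2\mathbf E\|\nabla g(Z)\|^2$. We set $R=\rho\sqrt d$. By translating $\theta$, we may assume that $Z_1$ has median zero. The positive constants $c,C$, and the meaning of "large $d$", depend only on $\psi$.

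**Fenchel-Young loss.** Up to a term free of $\theta$, the empirical loss of data with mean $\bar Y_n$ is
$$\bar L_n(\theta)=\mathbf E F(\theta+Z)-\langle\theta,\bar Y_n\rangle .$$
Its gradient is $m(\theta)-\bar Y_n$, where $m(\theta)=\mathbf E\,y^*(\theta+Z)$ is the perturbed maximizer. The model depends only on the projection of $\theta$ onto $L=\operatorname{span}(\mathcal Y-\mathcal Y)$. The map $m$ is a bijection from $L$ onto the relative interior of $\mathcal C$ (Berthet et al., 2020, Proposition 2.2 and Remark 1). Each $p_\theta(y)$ is positive and continuously differentiable in $\theta$, because $y$ is a vertex and $e^{-\nu}$ is positive with integrable gradient.

**Comparing two parameters.** Let $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. We use the standard facts that $\mathrm{TV}\le h$, that $h^2$ is subadditive over products, and that the best test between two known laws needs $\Theta(1/h^2)$ observations.

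**Definition 2.1.** Given $\theta_0,\theta_1$, let $v=\theta_1-\theta_0$ and $Y_j=y^*(\theta_j+Z)$, with the same $Z$ for $j=0,1$. Define
$$W=F(\theta_1+Z)-F(\theta_0+Z),\qquad D_0=W-\langle v,Y_0\rangle,\qquad D_1=\langle v,Y_1\rangle-W,$$
and $\Delta=D_0+D_1=\langle v,Y_1-Y_0\rangle$.

Both $D_0=\langle\theta_1+Z,Y_1-Y_0\rangle$ and $D_1=\langle\theta_0+Z,Y_0-Y_1\rangle$ are nonnegative. Our upper bounds rest on two inequalities. The first shows that the law cannot change much unless the statistic $\langle v,\cdot\rangle$ moves.

**Proposition 2.1.** If $h=h(p_{\theta_0},p_{\theta_1})>0$, then
$$h^2\le C\big(d+\log(2/h)\big)\,\mathbf E\min(\Delta,1).$$
If $\psi'$ is bounded, the logarithm can be omitted.

The second bounds the fluctuations of $W$ in terms of the same movement.

**Proposition 2.2.** For all $\theta_0,\theta_1$, we have $\operatorname{Var}W\le 2R\,\mathbf E\min(\Delta,R)$.

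## 3 Testing with a black-box solver

**Definition 3.1.** An *oblivious test* with $Q$ calls knows $d$, the noise law, $\theta_0$ and $\theta_1$, but not $\mathcal Y$. It first evaluates $y^*$ at $Q$ arbitrary inputs, chosen adaptively and possibly at random. It then receives $n$ independent observations from $p_{\theta_j}$ and guesses $j$. It *succeeds* on $\mathcal Y$ if its error probability is at most $1/3$ for each $j$.

This includes any classifier or summary statistic trained on simulations. It also includes later simulations at parameters from a list fixed in advance, since these can be drawn beforehand.

**The Fenchel-Young test.** Up to a constant, $\bar L_n(\theta_0)-\bar L_n(\theta_1)$ equals $\langle v,\bar Y_n\rangle$. Using $2n$ parallel calls, simulate $n$ independent copies of
$$T=W+\tfrac12\big(\min(D_1,R)-\min(D_0,R)\big),$$
and let $\bar T$ be their mean. The test returns $1$ if $\langle v,\bar Y_n\rangle>\bar T$, and $0$ otherwise.

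**Theorem 3.1.** For every $\mathcal Y\subset\{0,1\}^d$ and all $\theta_0,\theta_1$ with $h=h(p_{\theta_0},p_{\theta_1})>0$, this oblivious test succeeds whenever
$$n\ge C\,\frac{\sqrt d\,\big(d+\log(2/h)\big)}{h^2}.$$
If $\psi'$ is bounded, $n\ge Cd^{3/2}/h^2$ suffices.

One might hope to do better by learning a nonlinear statistic from many more calls. In the worst case, polynomially many calls gain only logarithmic factors.

**Theorem 3.2.** Let $d$ be large and $d\le Q\le e^{\sqrt d}$. There are $\theta_0,\theta_1$ and a family of sets $\mathcal Y\subset\{0,1\}^d$ with the following properties.

- On every member, $\mathrm{TV}(p_{\theta_0},p_{\theta_1})\ge1-1/d$.
- Every oblivious test with $Q$ calls that succeeds on all members uses
$$n\ge\frac{c\,d^{3/2}}{(\log d)^3(\log Q)^{3/2}}$$
observations.

The bound still holds if the calls are replaced by any $Qd$ bits of information about $\mathcal Y$, supplied before the data are drawn.

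**Origin of the exponent.** A solution in this family consists of an *address* and an integer *level*. Each address permits two consecutive levels, placed at a random position in a range of width about $S$. We encode levels in binary coordinates so that the noise separates their scores by only about $1/d$. A tilt of that size per level therefore decides whether the upper or the lower level is chosen.

A test that does not know the position sees a unit shift in a law of width $S$, which carries information about $1/S^2$. The tilt also disturbs the address. Since address bits are repeated until their noise has size about $\sqrt d$, this disturbance carries information at most about $S^2/d^3$. The two terms balance at $S^2=d^{3/2}$. Appendix B gives the proof.

*Remark 1.* These instances have solvers running in time $\mathrm{poly}(d,Q)$, by enumeration of addresses and dynamic programming over levels. The timing of the calls is essential: one call that forces the observed address and minimizes the level reveals the hidden position.

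The restriction to 0/1 coordinates in Theorem 3.1 cannot be dropped.

**Proposition 3.3.** For large $d$, there are $\theta_0,\theta_1$ and a family of finite sets $\mathcal Y\subset\{0,1\}^{d-1}\times[0,1]$, each with $\mathrm{TV}(p_{\theta_0},p_{\theta_1})\ge1-1/d$, such that no oblivious test with $n,Q\le2^{d/5}$ succeeds on all of them.

## 4 Efficiency of the Fenchel-Young estimator

We now allow full knowledge of $\mathcal Y$. Consider the following operators on $L$:
$$H=\nabla m(\theta),\qquad\Sigma=\operatorname{Cov}_{p_\theta}(Y),\qquad I=\sum_y\frac{\nabla p_\theta(y)\nabla p_\theta(y)^\top}{p_\theta(y)} .$$
All three are positive definite, as shown in Appendix A. The minimizer of $\bar L_n$ has asymptotic covariance $H^{-1}\Sigma H^{-1}$ (Berthet et al., 2020, Proposition 4.1), while the Cramér-Rao bound is $I^{-1}$.

**Definition 4.1.** The *inefficiency* $\kappa(\theta)$ is the least $\kappa$ such that $H^{-1}\Sigma H^{-1}\preceq\kappa I^{-1}$. Equivalently, it is the least $\kappa$ such that $I\preceq\kappa H\Sigma^{-1}H$.

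For a Gibbs model the three operators coincide, and $\kappa=1$. Let $p_{\min}(\theta)=\min_{y\in\mathcal Y}p_\theta(y)$.

**Theorem 4.1.**

(a) For every $\mathcal Y\subset\{0,1\}^d$ and every $\theta$,
$$\kappa(\theta)\le C\sqrt d\,\big(d+\log(1/p_{\min}(\theta))\big).$$
If $\psi'$ is bounded, then $\kappa(\theta)\le Cd^{3/2}$ for every $\theta$.

(b) For large $d$, there are $\mathcal Y\subset\{0,1\}^d$ and $\theta$ such that $p_{\min}(\theta)\ge e^{-Cd}$ and
$$\kappa(\theta)\ge c\,d^{3/2}/(\log d)^{9/2}.$$

The set in part (b) is designed for the purpose. A polynomial loss also appears in a standard application.

**Proposition 4.2.** For large odd $d$, there is a directed acyclic graph with $d$ edges and five source-to-sink paths whose path polytope has $\kappa(\theta)\ge c\sqrt d$ for some $\theta$.

## 5 Conclusion

Within the stated conditions on the noise and on very small probabilities, matching means on a 0/1 polytope costs at most a factor of order $d^{3/2}$ in sample size. The exponent is attained by the Fenchel-Young estimator, and no oblivious test with polynomially many calls improves it. We have not determined the logarithmic factors, the exact exponent for path polytopes, or the trade-off when calls may depend on the observations.

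## A Proofs of the upper bounds

### Proof of Proposition 2.1

Write $p_j=p_{\theta_j}$, let $\mu$ be the law of $Z$, and fix $y\in\mathcal Y$.

**The gap, conditional on the winner.** Let
$$G(z)=\min_{y'\ne y}\langle\theta_0+z,y-y'\rangle,\qquad A=\{G\ge0\},\qquad\sigma=2y-\mathbf 1.$$
Up to a null set, $\{Z\in A\}=\{Y_0=y\}$. Since $\langle\sigma,y-y'\rangle=\|y-y'\|_1\ge1$, we have $A+r\sigma\subset\{G\ge r\}\subset A$ for $r\ge0$. Therefore
$$\mu(0\le G<r)\le\mu(A)-\mu(A+r\sigma)=\int_0^r\!\!\int_{A+r'\sigma}\langle\sigma,\nabla\nu\rangle\,d\mu\,dr'\le r\int_A\|\nabla\nu\|_1\,d\mu .$$
Thus $P(G<r\mid Y_0=y)\le r\,b(y)$, where $b(y)=\mathbf E[\|\nabla\nu(Z)\|_1\mid Y_0=y]$. Jensen's inequality and the noise assumption give $e^{b(y)/K}\le2^d/p_0(y)$. Hence
$$b(y)\le\min\big\{K\log(2^d/p_0(y)),\ d\|\psi'\|_\infty\big\}.\tag{1}$$

**One solution.** Let $\alpha=P(Y_1\ne y\mid Y_0=y)$ and $b\ge\max(1,b(y))$. On the event $\{Y_0=y\ne Y_1\}$ we have $\Delta\ge D_1\ge G$. It follows that
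$$\mathbf E[\min(\Delta,1)\mid Y_0=y]\ge\int_0^1(\alpha-br)_+\,dr=\frac{\alpha^2}{2b}.$$
Also $p_0(y)-p_1(y)\le\alpha p_0(y)$. So if $p_0(y)\ge p_1(y)$, then
$$\frac{(p_0(y)-p_1(y))^2}{\max(p_0(y),p_1(y))}\le2b\,\mathbf E[\min(\Delta,1);\,Y_0=y].\tag{2}$$
If $p_1(y)>p_0(y)$, the same argument applies with the indices exchanged, which leaves $\Delta$ unchanged.

**Summation.** The left side of (2) is at least $(\sqrt{p_0(y)}-\sqrt{p_1(y)})^2$. Solutions with $\max(p_0(y),p_1(y))<2^{-d-1}h^2$ contribute at most $h^2/2$ to $h^2$. For all other solutions, (1) allows $b=1+K\log(2^{2d+1}/h^2)$. It also allows $b=1+d\|\psi'\|_\infty$ when this is finite. Summing (2) gives $h^2/2\le4b\,\mathbf E\min(\Delta,1)$. ∎

### Proof of Proposition 2.2

**Preliminaries.** For $g\in C_c^\infty(\mathbb R^d)$, let $\mathcal Ag=\operatorname{tr}\nabla^2g-\langle\nabla\nu,\nabla g\rangle$. Integration by parts gives $\mathbf E[f\mathcal Ag]=-\mathbf E\langle\nabla f,\nabla g\rangle$ for locally Lipschitz $f$. It also gives Bochner's identity
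$$\mathbf E(\mathcal Ag)^2=\mathbf E\|\nabla^2g\|_F^2+\mathbf E[\nabla g^\top\nabla^2\nu\,\nabla g].$$

The functions $\mathcal Ag$ are dense in the mean-zero subspace of $L^2(\mu)$ (Cordero-Erausquin et al., 2004). Indeed, a function $f\in L^2(\mu)$ orthogonal to all of them is smooth and satisfies $\mathcal Af=0$, by elliptic regularity. Then $\mathbf E\|\nabla(\chi f)\|^2=\mathbf E[f^2\|\nabla\chi\|^2]$ for every cutoff $\chi$. Dilating the cutoff shows that $f$ is constant.

The function $W$ is bounded and Lipschitz in $Z$, with gradient $Y_1-Y_0$ almost everywhere. Therefore
$$\sqrt{\operatorname{Var}W}=\sup\big\{\mathbf E\langle\nabla g,Y_1-Y_0\rangle:\ \mathbf E(\mathcal Ag)^2=1\big\}.\tag{3}$$
Fix such a $g$ and put $\xi=\nabla g$. Convexity of $\nu$ gives $\mathbf E\|\nabla^2g\|_F^2\le1$. The Poincaré inequality gives
$$\mathbf E\|\xi\|^2=-\mathbf E[(g-\mathbf Eg)\mathcal Ag]\le\rho\,(\mathbf E\|\xi\|^2)^{1/2},$$
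so $\mathbf E\|\xi\|^2\le\rho^2$.

**A curvature bound.** If $\Phi$ is smooth and $\|\nabla\Phi\|\le\sqrt d/2$, integration by parts and Cauchy-Schwarz give
$$\mathbf E[\xi^\top\nabla^2\Phi\,\xi]=-\mathbf E[\langle\nabla\Phi,\xi\rangle\mathcal Ag]-\mathbf E[\xi^\top\nabla^2g\,\nabla\Phi]\le R.\tag{4}$$
Let $F^\eta$ be a mollification of $F$ at scale $\eta$. It is convex, and $\|\nabla F^\eta-\frac12\mathbf 1\|\le\sqrt d/2$. So (4) applies to its translates after subtracting a linear function. Put
$$P_\eta=\int_0^1\nabla^2F^\eta(\theta_0+tv+Z)\,dt\succeq0 .$$
Then $\mathbf E[\xi^\top P_\eta\xi]\le R$. Moreover $P_\eta v\to Y_1-Y_0$ almost surely and boundedly as $\eta\to0$.

**Truncation.** Let $B=\{\Delta\le R\}$. From $|\xi^\top P_\eta v|\le(\xi^\top P_\eta\xi)^{1/2}(v^\top P_\eta v)^{1/2}$, Cauchy-Schwarz and dominated convergence, we obtain
$$\mathbf E[|\langle\xi,Y_1-Y_0\rangle|;B]\le\big(R\,\mathbf E[\Delta;B]\big)^{1/2}.$$
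Since $\|Y_1-Y_0\|\le\sqrt d$, the complement of $B$ contributes at most $R\,P(B^c)^{1/2}$. By (3),
$$\operatorname{Var}W\le2R\,\mathbf E[\Delta;B]+2R^2P(B^c)=2R\,\mathbf E\min(\Delta,R).\qquad∎$$

### Proof of Theorem 3.1

Let $D_j'=\min(D_j,R)$ and $\delta=\mathbf E[D_0'+D_1']$. Then $\delta\ge\mathbf E\min(\Delta,R)\ge\mathbf E\min(\Delta,1)$. We have $\operatorname{Var}D_j'\le R\delta$, and $\operatorname{Var}W\le2R\delta$ by Proposition 2.2. So each of $T$, $W-D_0'$ and $W+D_1'$ has variance at most $6R\delta$.

Under $\theta_0$, each $\langle v,y_i\rangle$ is distributed as $W-D_0$. This is at most $W-D_0'$, whose mean is $\mathbf ET-\delta/2$. Under $\theta_1$, it is distributed as $W+D_1$. This is at least $W+D_1'$, whose mean is $\mathbf ET+\delta/2$.

The data are independent of $\bar T$. Chebyshev's inequality therefore bounds each error probability by
$$\frac{12R\delta/n}{(\delta/2)^2}=\frac{48R}{n\delta}.$$
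The lower bound on $\delta$ from Proposition 2.1 completes the proof. ∎

### Proof of Theorem 4.1(a)

Take $\theta_0=\theta$ and $\theta_1=\theta+tu$, and let $t\downarrow0$. Then $\mathbf E\Delta/t^2\to u^\top Hu$. Also $W/t\to\langle u,Y_0\rangle$ almost surely and boundedly. Proposition 2.2 gives
$$\Sigma\preceq2RH.\tag{5}$$
The covariance $\Sigma$ is positive definite on $L$ because $p_\theta$ has full support. Hence so is $H$. So is $I$, since Cauchy-Schwarz gives $I\succeq H\Sigma^{-1}H$.

Now sum (2) and its symmetric version over all $y$. We may take $b=1+K\log(2^d/p_{\min}(\theta))$, or $b=1+d\|\psi'\|_\infty$. Dividing by $t^2$ and passing to the limit gives $I\preceq4bH$. Therefore
$$H^{-1}\Sigma H^{-1}\preceq2RH^{-1}\preceq8Rb\,I^{-1}.\qquad∎$$

## B Proofs of the lower bounds

We use the fact that a log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). In particular, a signed sum of at least $N$ noise coordinates has density at most $C/\sqrt N$.

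### B.1 Storing an integer with little noise

Let $J=\lceil2\log_2d\rceil$, and let $M$ be the largest even integer with $(J+1)M\le d/2$. Take $J+1$ blocks of $M$ coordinates, numbered $0,\dots,J$. Give each coordinate $i$ in block $j$ the weight $w_i=2^j$. The *level* of a binary vector $x$ on these coordinates is the integer
$$t(x)=\langle w,x-\tfrac12\mathbf 1\rangle .$$

Let $X_t=\{x:t(x)=t\}$. This set is nonempty for every integer $|t|\le d$: start with half of each block equal to one, and flip at most one coordinate per block. Let $V_t=\max_{x\in X_t}\langle Z,x\rangle$, with maximizer $x_t^*$. For real $\lambda$, define $x(\lambda)$ by $x(\lambda)_i=\mathbf 1\{Z_i>\lambda w_i\}$.

**Lemma B.1.** For large $d$, there is an event $\mathcal E$, depending only on the noise in these coordinates, with $P(\mathcal E)\ge1-d^{-10}$, on which the following hold for all integers $|t|,|t'|\le d$.

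(i) $|V_t-V_{t'}|\le\omega$, where $\omega=C(\log d)^3/d$.

(ii) $|\langle\zeta,x_t^*-x(0)\rangle|\le d^{-1/5}\|\zeta\|$ for every vector $\zeta\perp w$ that is constant on each block.

*Proof.* Let $\mathcal E$ be the event that the ratios $Z_i/w_i$ are distinct and that, in every block and for every interval $A\subset\mathbb R$,
$$\big|\#\{i:Z_i\in A\}-MP(Z_1\in A)\big|\le C\Big(\sqrt{MP(Z_1\in A)\log d}+\log d\Big).\tag{6}$$
For intervals whose endpoints are quantiles of order $0,1/M,\dots,1$, Bernstein's inequality and a union bound give (6) with the required probability. Any other interval lies between two such intervals whose probabilities differ by at most $2/M$. We work on $\mathcal E$ from now on.

**A multiplier.** Let $r=C'\sqrt{(\log d)/M}$, with $C'$ a large constant. At $\lambda=2^{-J}r$, by (6), block $J$ of $x(\lambda)$ has at most $M/2-cMr+C\sqrt{M\log d}$ ones. Every other block has at most $M/2+C\sqrt{M\log d}$ ones. Hence $t(x(\lambda))<0$. In the same way, $t(x(-\lambda))>0$.

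The jumps of $\lambda\mapsto t(x(\lambda))$ have size at most $2^J$. We can therefore fix $\lambda$ with $|\lambda|\le2^{-J}r$ and $|t(x(\lambda))|\le2^J$. For every binary $x$,
$$\langle Z,x\rangle=\langle Z,x(\lambda)\rangle+\lambda\big(t(x)-t(x(\lambda))\big)-\sum_{i:\,x_i\ne x(\lambda)_i}|Z_i-\lambda w_i|.\tag{7}$$

**Part (i).** All thresholds $\lambda2^j$ lie in $[-1/2,1/2]$, and the noise density is bounded below on $[-1,1]$. By (6), each block has a coordinate within $\delta_0=C''(\log d)/M$ of its threshold on either side, if $C''$ is large.

The integer $|t-t(x(\lambda))|$ is less than $2^{J+1}$. Following its binary expansion, we reach $X_t$ from $x(\lambda)$ by flipping at most one of these coordinates per block. So the last sum in (7) is at most $(J+1)\delta_0$ for $x=x_t^*$. Since $|\lambda t|\le1/d$ and $M\asymp d/\log d$, part (i) follows.

**Part (ii).** The vectors $x_t^*$ and $x(\lambda)$ can differ only where $|Z_i-\lambda w_i|\le(J+1)\delta_0$. By (6), there are $O(\log^2d)$ such coordinates per block.

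Apply (6) also to the interval between $0$ and $\lambda2^j$. Since the density is smooth, the sum of $x_t^*-x(0)$ over block $j$ equals
$$-Me^{-\psi(0)}\lambda2^j+O\big(Mr^2+\sqrt{Mr\log d}+\log^2d\big)=-Me^{-\psi(0)}\lambda2^j+O(M^{1/4}\log d).$$
Let $\zeta_j$ be the value of $\zeta$ on block $j$. Then $\sum_j2^j\zeta_j=0$, so the main terms cancel. Also $\sum_j|\zeta_j|\le\sqrt{(J+1)/M}\,\|\zeta\|$. The remainder is thus $O(M^{-1/4}(\log d)^{3/2})\|\zeta\|$, which is at most $d^{-1/5}\|\zeta\|$ for large $d$. ∎

### B.2 Hiding the level

For an integer $S$ and $\omega>0$, an *$(S,\omega)$-register* consists of:

- finite nonempty sets $X_1,\dots,X_{2S}$ on a common set of coordinates;
- a vector $w$ such that $\langle w,x\rangle=t+\text{const}$ for $x\in X_t$;
- an event $\mathcal E$ for the noise on these coordinates, of probability at least $1-S^{-2}$, on which the maxima $V_t$ differ by at most $\omega$.

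Lemma B.1 provides a binary register whenever $2S\le d$.

Encode an address $a\in\{\pm1\}^k$ on $2Nk$ further coordinates. Write $(\mathbf 1_N,\mathbf 0_N)$ for each bit equal to $+1$, and $(\mathbf 0_N,\mathbf 1_N)$ for each bit equal to $-1$. Call the result $e(a)$. For a table $s:\{\pm1\}^k\to\{1,\dots,2S-1\}$, define
$$\mathcal Y_s=\big\{(e(a),x):\ a\in\{\pm1\}^k,\ x\in X_{s(a)}\cup X_{s(a)+1}\big\},\qquad\theta_j=(2j-1)\,2\omega\,(0,w).$$
Unused coordinates are set to zero. Let $q_j$ be the law of $(e(a),x^*_{s(a)+j})$ when $a$ is uniform and independent of the register noise.

**Lemma B.2.** Suppose that $k^2\omega^2S^4\le N$ and that $S$ exceeds a large constant. Then for every table,
$$\mathrm{TV}(p_{\theta_0},p_{\theta_1})\ge1-2S^{-2}\qquad\text{and}\qquad h(p_{\theta_j},q_j)\le C/S .$$

*Proof.* Condition on a value of the register noise in $\mathcal E$. The tilt of $2\omega$ per level exceeds every difference between the $V_t$. So under $\theta_j$, the best level at address $a$ is $s(a)+j$. The observation then determines $j$, which proves the first claim.

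The winning address maximizes $\frac12\sum_la_l\xi_l+\beta(a)$. Here $\xi_l$ is the difference between the two noise sums of bit $l$, and $\beta$ has oscillation at most $B=5S\omega$. The $\xi_l$ are independent and symmetric, so we may put
$$\eta=P(0<\xi_l\le B)\le CS\omega/\sqrt N\le C/(kS).$$

Address $a$ wins if $a_l\xi_l>B$ for all $l$. It can win only if $a_l\xi_l\ge-B$ for all $l$. Its conditional probability therefore lies between $(\frac12-\eta)^k$ and $(\frac12+\eta)^k$, and equals $2^{-k}(1+O(1/S))$ uniformly in $a$.

The conditional squared Hellinger distance to the experiment defining $q_j$ is thus $O(S^{-2})$. Off $\mathcal E$ it is at most $2$. Averaging over the register noise and using data processing gives the second claim. ∎

Let $\pi(t)\propto\min(t,2S-t)^2$ on $\{1,\dots,2S-1\}$. Its normalizing constant is $(2S^3+S)/3$. Hence
$$\max_t\pi(t)\le\frac3{2S},\qquad h^2\big(\pi,\pi(\cdot-1)\big)\le\frac3{S^2}.\tag{8}$$

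**Lemma B.3.** Under the assumptions of Lemma B.2, consider a test that receives $n\le2^k$ observations and an $\ell$-bit message. The message may depend on $s$ and on the test's own randomness. If the test succeeds for every table, then
$$\frac13\le\frac{C\sqrt n}S+2\sqrt{\frac{n\ell}{2^k}}+\frac{2n^2}{2^k}.$$

*Proof.* Draw the entries of $s$ independently from $\pi$. It suffices to show that, for each value of the test's randomness, the right side bounds the total variation between the joint laws of message and data under $j=0$ and $j=1$. We modify both experiments in two steps.

First replace $p_{\theta_j}$ by $q_j$. By Lemma B.2, applied conditionally on $s$, this costs at most $C\sqrt n/S$ in total variation. The observed addresses $a_1,\dots,a_n$ are now uniform and independent of $s$.

Next replace $s(a_1),\dots,s(a_n)$, in the generation of the data, by fresh independent draws from $\pi$. The addresses are distinct except with probability $n^2/2^k$. To handle distinct addresses, order all addresses uniformly at random and cut out $\lfloor2^k/n\rfloor$ disjoint $n$-tuples. The restrictions of $s$ to these tuples are independent, so their mutual informations with the message sum to at most $\ell\log2$. A uniform tuple of distinct addresses thus has average mutual information at most $2n\ell/2^k$. By the inequalities of Pinsker and Jensen, this step costs at most $\sqrt{n\ell/2^k}+n^2/2^k$ under each hypothesis.

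In the resulting experiments the message is independent of the data. The data are the same randomized function of $n$ independent levels, with law $\pi$ in one case and $\pi(\cdot-1)$ in the other. By (8), the remaining distance is at most $\sqrt{3n}/S$. ∎

### Proof of Theorem 3.2

Use the register of Lemma B.1, with
$$k=\lceil5\log_2Q\rceil,\qquad N=\lfloor d/(4k)\rfloor,\qquad S=\big\lfloor(N/(k^2\omega^2))^{1/4}\big\rfloor .$$
The construction uses at most $d$ coordinates, and
$$S^2\asymp\frac{d^{3/2}}{(\log d)^3(\log Q)^{3/2}}.\tag{9}$$
For large $d$ we have $2S\le d$. Also $S\to\infty$ uniformly in $Q\le e^{\sqrt d}$, so Lemmas B.2 and B.3 apply. The observation determines $j$ on $\mathcal E$, so the total variation is at least $1-2d^{-10}$.

Given the test's randomness, the answers to $Q$ calls form a message of $Qd$ bits. We may assume that $n\le d^{3/2}$, since otherwise the claim holds. As $2^k\ge Q^5$ and $Q\ge d$, the last two terms in Lemma B.3 tend to zero. Hence $n\ge cS^2$. ∎

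### Proof of Proposition 3.3

Take $N=1$, $k=\lfloor(d-1)/2\rfloor$, $S=2^k$ and $\omega=1/(kS^2)$. On the last coordinate, let $X_t=\{\eta t\}$ and $w=1/\eta$. Then $V_t=\eta tZ_d$. For small enough $\eta>0$, this is an $(S,\omega)$-register contained in $[0,1]$.

Lemma B.2 gives the bound on total variation. A solver answer takes at most $2^k\cdot2S\le2^d$ values, so Lemma B.3 applies with $\ell=Qd$. Its right side tends to zero when $n,Q\le2^{d/5}$. ∎

### Proof of Theorem 4.1(b)

We use a table for which $p_{\theta_0}$ and $p_{\theta_1}$ are far apart but have nearly equal means. We then find the required parameter on a path between them.

**A symmetric instance.** Take the parameters in the proof of Theorem 3.2 with $Q=d$. Then $S^2\asymp d^{3/2}/(\log d)^{9/2}$.

Round $\pi$ to a probability vector $\pi'$ on $\{1,\dots,2S-1\}$ whose entries are multiples of $2^{1-k}$, changing each entry by at most $2^{1-k}\le2d^{-5}$. Choose a table with $s(-a)=s(a)$ such that $s(a)$ has law $\pi'$ for uniform $a$. By (8), we have $\max\pi'\le2/S$ and $h(\pi',\pi'(\cdot-1))\le C/S$.

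Let $\Gamma$ be the group generated by the permutations within register blocks and by the simultaneous exchange of the two halves of all address bits. It preserves $\mathcal Y_s$, the noise law, $\theta_0$ and $\theta_1$. Let $U$ be the space of $\Gamma$-invariant vectors in $L$.

The address part of a vector in $L$ changes sign under the exchange. So every $u\in U$ has the form $(0,\zeta+\gamma w)$, where $\zeta\perp w$ is constant on blocks. Put
$$\|u\|_*=\max(\|\zeta\|,S|\gamma|),\qquad\phi_u(x)=\langle\zeta,x-\tfrac12\mathbf 1\rangle+\gamma\,t(x).$$
On $\mathcal Y_s$, the function $\phi_u$ differs from $\langle u,\cdot\rangle$ by a constant.

Since the noise has median zero, $A=\langle\zeta,x(0)-\frac12\mathbf 1\rangle$ is a Rademacher sum of variance $\|\zeta\|^2/4$. By Lemma B.1(ii), on $\mathcal E$,
$$|\phi_u(x_t^*)-A-\gamma t|\le d^{-1/5}\|\zeta\|\qquad(1\le t\le2S).\tag{10}$$

**The means are close.** Let $g=m(\theta_1)-m(\theta_0)$, which lies in $U$. Under either $\theta_j$, the register part of the solution is one of the $x_t^*$. By (10) and $P(\mathcal E^c)\le d^{-10}$, we have $\mathbf E_{\theta_j}\phi_u^2\le C\|u\|_*^2$.

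Under $q_0$ and $q_1$, the laws of $x$ are within Hellinger distance $C/S$, by data processing from the level. By Lemma B.2, the same holds under $p_{\theta_0}$ and $p_{\theta_1}$. Cauchy-Schwarz gives, for any two laws,
$$|\mathbf E_P\phi-\mathbf E_{P'}\phi|\le h(P,P')\,(2\mathbf E_P\phi^2+2\mathbf E_{P'}\phi^2)^{1/2}.$$
Consequently,
$$|\langle u,g\rangle|\le C\|u\|_*/S\qquad(u\in U).\tag{11}$$

**The variances stay large.** By the Paley-Zygmund inequality and symmetry, each of the events $\{\pm A\ge\|\zeta\|/4\}$ has probability at least $3/32$. Also, $\pi'$ gives mass at most $1/2$ to any interval of length $S/8$.

In the experiment defining $q_0$, the variables $A$ and $s(a)$ are independent. Condition on $s(a)$ if $\|u\|_*=\|\zeta\|$, and on $A$ otherwise. This shows that for every real $\alpha$,
$$P\big(|A+\gamma s(a)-\alpha|\ge\|u\|_*/16\big)\ge3/32 .$$

Now let $\theta$ satisfy $\mathrm{TV}(p_\theta,p_{\theta_0})\le1/32$. By (10) and Lemma B.2, for large $d$,
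$$p_\theta\big(|\phi_u-\alpha|\ge\|u\|_*/20\big)\ge1/32 .$$
Taking $\alpha=\mathbf E_\theta\phi_u$ gives
$$u^\top\Sigma(\theta)u\ge c\|u\|_*^2\qquad(u\in U).\tag{12}$$
If also $\theta\in U$, then $\Sigma(\theta)$ commutes with $\Gamma$, so $\Sigma(\theta)^{-1}g\in U$. Applying (11) and (12) to this vector yields
$$g^\top\Sigma(\theta)^{-1}g\le C/S^2.\tag{13}$$

**A path between the models.** For $r\in[0,1]$, define $\theta(r)\in L$ by $m(\theta(r))=m(\theta_0)+rg$. By uniqueness, $\theta(r)\in U$. By (5) and the inverse function theorem, the path is continuously differentiable, with $\dot\theta=H^{-1}g$. Its endpoints give the laws $p_{\theta_0}$ and $p_{\theta_1}$.

By Lemma B.2, there is a first $r_*\le1$ at which $\mathrm{TV}(p_{\theta(r_*)},p_{\theta_0})=1/32$. Cauchy-Schwarz gives
$$\frac1{32}\le\frac12\int_0^{r_*}\sum_y\Big|\frac{d}{dr}p_{\theta(r)}(y)\Big|\,dr\le\frac12\int_0^{r_*}(\dot\theta^\top I\dot\theta)^{1/2}\,dr .$$
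So $\dot\theta^\top I\dot\theta\ge1/256$ at some $r\le r_*$. At that point, (13) gives
$$\dot\theta^\top H\Sigma^{-1}H\dot\theta=g^\top\Sigma^{-1}g\le C/S^2 .$$
Hence $\kappa(\theta(r))\ge cS^2$.

**No solution is too rare.** On $[0,r_*]$, using (12), then (5) twice, then (13),
$$\|\dot\theta\|_*^2\le C\,\dot\theta^\top\Sigma\dot\theta\le CR\,g^\top H^{-1}g\le CR^2g^\top\Sigma^{-1}g\le Cd/S^2\le1 .$$
Thus $\|\theta(r)-\theta(0)\|_*\le1$. For $y,y'\in\mathcal Y_s$ we also have $|\langle\theta(0),y-y'\rangle|\le4\omega S\le1$. Together these give $|\langle\theta(r),y-y'\rangle|\le4\|y-y'\|_1$.

Consequently $y$ wins whenever $(2y_i-1)Z_i>4$ for all $i$. This event has probability at least $e^{-Cd}$. ∎

### Proof of Proposition 4.2

Write $d=2N+3$. Join the source to the sink by an edge $e_0$. Join the source to a middle node by an edge $e_1$ and by a path $P_1$ of $N$ edges. Join the middle node to the sink by an edge $e_2$ and by a path $P_2$ of $N$ edges.

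Choose $\theta$ so that every perturbed edge score is centered, except that $e_0$ has mean $\tau$. Denote the scores of $e_0,e_1,e_2$ by $A_0+\tau,A_1,A_2$. Let $f$ be the density of $A_1+A_2-A_0$, which is positive and log-concave. Choose $\tau>0$ with $f(\tau)=N^{-1/2}$. Then $\tau=O(\log N)$. Dots denote derivatives in $\tau$, and $u$ is the coordinate vector of $e_0$.

**Fisher information.** Let $G$ be the distribution function of the score of $P_1$, and let $f_0$ be the density of $A_0$. Then
$$-\dot p(e_1e_2)=\mathbf E\big[G(A_1)G(A_2)f_0(A_1+A_2-\tau)\big]\ge G(-\sqrt N)^2\big(f(\tau)-C/N\big)\ge cN^{-1/2}.$$
The first inequality uses Chebyshev's inequality for $A_1,A_2$ and boundedness of $f_0$. The second uses the central limit theorem.

A log-concave law has an increasing hazard rate, so $p(e_1e_2)\le\int_\tau^\infty f\le CN^{-1/2}$. Hence
$$u^\top Iu\ge\dot p(e_1e_2)^2/p(e_1e_2)\ge cN^{-1/2}.$$

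**Information in the mean.** The scores of $P_1$ and $P_2$ fluctuate at scale $\sqrt N$, which dominates the other scores. So each of $e_0$, $e_1P_2$, $P_1e_2$ and $P_1P_2$ has probability tending to $1/4$.

Every linear function $\phi$ satisfies $\phi(e_1e_2)=\phi(e_1P_2)+\phi(P_1e_2)-\phi(P_1P_2)$. Its oscillation over all five paths is therefore at most $C\sqrt{\operatorname{Var}\phi}$.

Only $p(e_0)$ increases with $\tau$. Its derivative is the density at $\tau$ of the largest of the other four path scores minus $A_0$. The density of a maximum is at most the sum of the densities, so
$$\dot p(e_0)\le f(\tau)+3C/\sqrt N .$$
It follows that
$$u^\top H\Sigma^{-1}Hu=\sup_\phi\frac{\big(\frac{d}{d\tau}\mathbf E\phi\big)^2}{\operatorname{Var}\phi}\le C\,\dot p(e_0)^2\le\frac CN,$$
where the supremum is over linear functions that are not constant on the paths. Comparing the two bounds gives $\kappa(\theta)\ge c\sqrt N$. ∎
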